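# Modular measures of diversity and nilpotent Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary of a community is modular if its value on a union of disjoint subcommunities is determined by their relative sizes and summaries. We study modular summaries that ignore absent species and are continuous on the closed simplices. Every such summary that takes values in $\mathbb R^k$ and is cancellative comes from a nilpotent Lie group with dilations. The symmetric ones amount to the $q$-logarithmic entropy at finitely many complex orders, counted with multiplicity. Nonsymmetric ones first occur for $k=2$, where they come from the Heisenberg group. For symmetric real-valued summaries, cancellation can be dropped: each is either a rescaled Hill number of order $q\in(0,\infty]$ or constant on all sufficiently diffuse distributions.

## Introduction

Take a group of islands with no species in common. To find the Hill number of the whole group, it is enough to know the size and the Hill number of each island. Leinster [10] calls this property *modularity*.

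His characterization of the Hill numbers ([10], Theorem 7.4.3) uses a monotone form of modularity, together with the replication principle. His characterizations of entropy, means and value use chain rules, which specify how the parts are combined. We ask what follows from the mere *existence* of a rule for combining them:

> *If each island may report $k$ numbers, from which the $k$ numbers for the whole group must be computable, what can those numbers be?*

Throughout, summaries are assumed to ignore absent species and to be continuous on the closed simplices. Suppose first that the rule is cancellative, meaning that an island can be subtracted as well as added. We prove that, up to relabelling the values:

- the rule is multiplication in a nilpotent Lie group of dimension at most $k+1$ (Theorem 1.4);
- for $k=1$, symmetry is automatic, and the only nonconstant summaries are the Hill numbers of finite positive order (Corollary 4.4);
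- the symmetric summaries are classified by the monic real polynomials of degree at most $k$ whose roots have positive real part, the roots being orders of entropy (Theorem 4.3);
- every summary is a function of finitely many iterated power sums, and for $k=2$ the nonsymmetric ones form an explicit two-parameter family (Theorem 4.5).

The first of these is a theorem about algebras for the operad of simplices. In dimension one, it shows that quasiarithmetic means, value measures and the chain rule for Shannon entropy belong to a single classification (Theorem 4.1).

We then drop cancellation, which fails for the Berger–Parker index $D_\infty$. A symmetric, real-valued modular summary is either a monotone transform of a Hill number of positive order, or unable to distinguish between any two sufficiently diffuse communities (Theorem 5.1). Neither monotonicity nor replication is assumed. Our continuity hypothesis excludes the orders $q\le0$, so this result does not contain that part of Leinster's theorem.

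$$*\qquad*\qquad*$$

The closest earlier work outside [10] is by Shorrocks [12], who treated real-valued inequality indices with an unspecified, continuous, strictly increasing aggregation rule. More recently, Lazarev ([8], Proposition 5.5) derived a generalized-mean rule for entropies of disjoint sums, again assuming strict monotonicity. Both results use the ordering of the real line, as do the classical theorems on means ([5], Theorem 215).

Without an ordering, the question becomes a relative of Hilbert's fifth problem. We use the Borsuk–Ulam theorem to construct a locally compact group, then identify it by a theorem of Siebert [13]. Remark 3.6 describes the sources of the method.

## 1. Summaries and algebras

We follow the notation of [10]. Thus, $\Delta_n$ is the set of probability distributions on $\{1,\dots,n\}$ and $u_n$ is the uniform distribution. For $w\in\Delta_n$ and distributions $p^1,\dots,p^n$, the composite $w\circ(p^1,\dots,p^n)$ is the concatenation of the vectors $w_ip^i$. The $q$-logarithmic entropy and the Hill number of order $q$ are
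$$S_q(p)=\frac{\sum p_i^q-1}{1-q},\qquad D_q(p)=\Bigl(\sum p_i^q\Bigr)^{1/(1-q)},$$
with sums taken over the support. The limiting cases are the Shannon entropy $S_1=H$, its exponential $D_1$, and $D_\infty(p)=1/\max p_i$.

**Definition 1.1.** A **summary** in $\mathbb R^k$ is a sequence of functions $(D\colon\Delta_n\to\mathbb R^k)_{n\ge1}$. It is:

- **continuous** if each of these functions is continuous;
- **symmetric** if it is unchanged by permuting coordinates;
- **absence-invariant** if it is unchanged by deleting zero coordinates;
- **modular** if $D(w\circ(p^1,\dots,p^n))$ depends only on $w$ and $D(p^1),\dots,D(p^n)$;
- **cancellative** if, for each $w\in\Delta_2$ of full support, $D(w\circ(p,p'))$ and either one of $D(p),D(p')$ determine the other.

A summary is **regular** if it has all these properties except perhaps symmetry. Summaries $D,D'$ are **equivalent** if $D(p)=D(p')\iff D'(p)=D'(p')$ for all distributions $p,p'$, of any lengths.

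A **$\Delta$-algebra** ([10], Section 12.1) is a set $A$ with an operation $\bar p\colon A^n\to A$ for each $p\in\Delta_n$, such that $\bar u_1$ is the identity and composites of distributions act as composites of operations. No symmetry is required. Our algebras are always nonempty.

**Definition 1.2.** A **regular algebra** in $\mathbb R^k$ is a $\Delta$-algebra $A\subseteq\mathbb R^k$ such that:

(a) $\bar p(a_1,\dots,a_n)$ is continuous in $p\in\Delta_n$ for fixed $a_1,\dots,a_n$;

(b) it is unchanged by deleting $p_i$ and $a_i$ when $p_i=0$;

(c) for $p\in\Delta_2$ of full support, $\bar p$ is injective in each argument separately.

Here $A$ is an arbitrary subset of $\mathbb R^k$, and no continuity in the $a_i$ is assumed.

The image of a modular summary $D$ is a $\Delta$-algebra, with
$$\bar w\bigl(D(p^1),\dots,D(p^n)\bigr)=D\bigl(w\circ(p^1,\dots,p^n)\bigr).$$
Then $D(p)=\bar p(a,\dots,a)$, where $a=D(u_1)$. Continuity, absence-invariance and cancellativity of $D$ give (a), (b) and (c) respectively.

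**Definition 1.3.** A **weighted group** is a connected, simply connected nilpotent Lie group $G$ together with:

- automorphisms $\delta_t$ ($t>0$) acting on the Lie algebra as $t^B=\exp((\log t)B)$, where $B$ is a derivation whose eigenvalues have positive real part;
- a nonzero continuous homomorphism $m\colon G\to\mathbb R$ with $m(\delta_tg)=t\,m(g)$.

Since $\delta_tg\to1$ as $t\to0$, we put $\delta_0g=1$. The coset $G_1=m^{-1}(1)$ is a $\Delta$-algebra under
$$\bar p(g_1,\dots,g_n)=\delta_{p_1}(g_1)\cdots\delta_{p_n}(g_n).$$

**Theorem 1.4.** *Let $A$ be a $\Delta$-algebra and $k\ge0$. The following are equivalent:*

*(i) $A$ is isomorphic to a regular algebra in $\mathbb R^k$;*

*(ii) $A$ is isomorphic to a subalgebra of $G_1$, for some weighted group $G$ of dimension at most $k+1$.*

In exponential coordinates, $G_1$ is an affine hyperplane, and (a)–(c) plainly hold. So (ii) implies (i). The converse occupies the next two sections.

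## 2. Words and rank

It is convenient to pass from relative to absolute abundances. Fix a nonempty set $A$. Let $W$ be the free monoid on the letters $[x,a]$, where $x>0$ and $a\in A$. We write concatenation as $\oplus$ and interpret $[0,a]$ as the empty word.

The **mass** of $w=[x_1,a_1]\oplus\dots\oplus[x_n,a_n]$ is $|w|=\sum x_i$. For $t\ge0$, the word $tw$ is obtained by multiplying every $x_i$ by $t$. A **family** on a metric space $X$ is a map $X\to W$ of the form
$$u\mapsto[x_1(u),a_1]\oplus\dots\oplus[x_n(u),a_n],$$
where the $a_i$ are fixed and the $x_i\colon X\to[0,\infty)$ are continuous.

**Definition 2.1.** A monoid congruence $\sim$ on $W$ is **admissible** if:

(i) $v\sim w$ implies $|v|=|w|$ and $tv\sim tw$ for all $t\ge0$;

(ii) for all families $f,g$ on a metric space $X$, the set $\{u:f(u)\sim g(u)\}$ is closed.

It is **cancellative** if $W/{\sim}$ has left and right cancellation. A family $f$ on a cube $[-1,1]^d$ is **separating** if $f(u)\not\sim f(-u)$ for every boundary point $u$. The **rank** of $\sim$ is the supremum of the $d$ for which a separating family exists.

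**Lemma 2.2.** *Let $\Theta\colon W\to\mathbb R^d$ be a map whose composite with every family is continuous, and suppose that $v\sim w\iff\Theta(v)=\Theta(w)$. Then $\sim$ satisfies Definition 2.1(ii) and has rank at most $d$.*

*Proof.* The first assertion is clear. By the Borsuk–Ulam theorem, for $d'>d$, every continuous map from the boundary of $[-1,1]^{d'}$ to $\mathbb R^d$ identifies some pair $u,-u$. ∎

Now let $A\subseteq\mathbb R^k$ be a $\Delta$-algebra satisfying (a) and (b). For a nonempty word $w$ as above, put $\langle w\rangle=\bar p(a_1,\dots,a_n)$, where $p_i=x_i/|w|$. Write $v\sim w$ if both words are empty, or if $|v|=|w|$ and $\langle v\rangle=\langle w\rangle$.

**Lemma 2.3.** *This relation is an admissible congruence of rank at most $k+1$. It is cancellative if $A$ is regular.*

*Proof.* For nonempty $v,w$, we have $\langle v\oplus w\rangle=\bar p(\langle v\rangle,\langle w\rangle)$, where $p\in\Delta_2$ is proportional to $(|v|,|w|)$. So $\sim$ is a congruence, and is cancellative under (c). Definition 2.1(i) is clear. Finally, apply Lemma 2.2 to
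$$\Theta(w)=\Bigl(|w|,\ \frac{|w|\,\langle w\rangle}{1+\|\langle w\rangle\|_2}\Bigr),$$
with $\Theta=0$ on the empty word. This is continuous on families by (a) and (b). ∎

## 3. Construction of the Lie group

**Proposition 3.1.** *Let $\sim$ be a cancellative admissible congruence on $W$, of finite rank $d$. Then there are a weighted group $G$ of dimension $d$ and a homomorphism $\pi\colon W\to G$, whose image generates $G$, such that*
$$\pi(v)=\pi(w)\iff v\sim w,\qquad \pi(tw)=\delta_t\pi(w),\qquad m(\pi(w))=|w|.$$

***For the rest of this section***, fix such a congruence and a separating family $f$ on $Q=[-1,1]^d$. The maximality of $d$ allows us to solve equations.

**Lemma 3.2.** *Let $a$ and $b$ be families on $X$.*

*(i) Let $t>0$ and $x_0\in X$. For every $x$ sufficiently close to $x_0$, there is $u\in Q$ such that $tf(u)\oplus a(x)\sim tf(-u)\oplus a(x_0)$.*

*(ii) If $X$ is compact, there is $T>0$ such that for every $x\in X$, there are $u,u'\in Q$ with*
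$$Tf(u)\oplus a(x)\sim Tf(-u)\oplus b(x),\qquad a(x)\oplus Tf(u')\sim b(x)\oplus Tf(-u').$$

*Proof.* Consider a family $g(y)=[y_1,a_1]\oplus\dots\oplus[y_n,a_n]$ on $[0,\infty)^n$, a point $y^0$ of that space, and $t>0$. By cancellation,
$$tf(u)\oplus g(y)\not\sim tf(-u)\oplus g(y')\quad\text{for all }u\in\partial Q\tag{1}$$
when $y=y'=y^0$. By Definition 2.1(ii) and compactness of $\partial Q$, (1) holds for all $y,y'$ in some convex neighbourhood $V$ of $y^0$.

Fix $y,y'\in V$ and define a family on $Q\times[-1,1]$ by
$$F(u,s)=tf(u)\oplus g\Bigl(\tfrac{1+s}2\,y+\tfrac{1-s}2\,y'\Bigr).$$
It is not separating, so $F(u,s)\sim F(-u,-s)$ at some boundary point. By (1), $u\notin\partial Q$. Hence $s=\pm1$, and we may assume that $s=1$. So for all $y,y'\in V$, there is $u\in Q$ such that
$$tf(u)\oplus g(y)\sim tf(-u)\oplus g(y').$$
The same argument works with the factors in the opposite order.

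Part (i) follows at once. For (ii), take $t=1$ and $y^0=0$, and let $a_1,\dots,a_n$ be the labels of $a$ followed by those of $b$. For a sufficiently small $\varepsilon>0$, all the words $\varepsilon a(x)$ and $\varepsilon b(x)$ belong to $g(V)$. Now rescale by $T=1/\varepsilon$. ∎

In particular, any two elements of the cancellative monoid $M=W/{\sim}$ have a common left multiple. By Ore's theorem ([2], Section 1.10), $M$ embeds in a group of fractions $G=M^{-1}M$, to which every homomorphism from $M$ to a group extends uniquely. Let $\pi\colon W\to G$ be the resulting map. Rescaling extends to automorphisms $\delta_t$ of $G$, and mass extends to a homomorphism $m\colon G\to\mathbb R$.

So far, $G$ has no topology. Call a map $X\to G$ a **plot** if it is a pointwise product of finitely many maps $x\mapsto\pi(a(x))^{\pm1}$, with each $a$ a family.

**Lemma 3.3.** *Let $\gamma$ be a plot on $X$, and let $x_j\to x_\infty$ in $X$. After passing to a subsequence, there are families $(a_j)$ and $(b_j)$ on the compact space $\mathbb N\cup\{\infty\}$ such that*
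$$\gamma(x_j)=\pi(a_j)\pi(b_j)^{-1}\quad\text{for all }j\le\infty.$$

*Proof.* We use induction on the number of factors. Let $(c_j)$ be a family. The stated form is preserved by left multiplication by $\pi(c_j)$, so it remains to consider $\pi(c_j)^{-1}$.

By Lemma 3.2(ii), there are $T>0$ and $u_j\in Q$ such that
$$a_j\oplus Tf(u_j)\sim c_j\oplus Tf(-u_j)$$
for all finite $j$. Pass to a subsequence along which $u_j$ converges, to $u_\infty$ say. By closedness, the relation also holds for $j=\infty$. Hence
$$\pi(c_j)^{-1}\pi(a_j)\pi(b_j)^{-1}=\pi\bigl(Tf(-u_j)\bigr)\,\pi\bigl(b_j\oplus Tf(u_j)\bigr)^{-1}$$
for all $j\le\infty$, as required. ∎

For $t\ge0$ and $u\in Q$, put
$$\kappa_t(u)=\pi(tf(u))^{-1}\pi(tf(-u)).$$
Then $\kappa_0(u)=1$ and $\kappa_t(u)^{-1}=\kappa_t(-u)$. For $t>0$, define
$$N_t=\{\kappa_s(u)\kappa_s(u'):0\le s\le t,\ u,u'\in Q\}.$$
These sets are nested, contain $1$, and satisfy $N_t^{-1}=N_t$ and $\delta_sN_t=N_{st}$.

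**Lemma 3.4.** *Let $\gamma$ be a plot on $X$. Then $\gamma^{-1}(1)$ is closed, and $\gamma^{-1}(N_t)$ is a neighbourhood of it for every $t>0$.*

*Proof.* Let $x_j\to x_\infty$, and take a subsequence as in Lemma 3.3. If $\gamma(x_j)=1$ for all finite $j$, then $a_j\sim b_j$ for those $j$. Hence $a_\infty\sim b_\infty$ and $\gamma(x_\infty)=1$.

Suppose instead that $\gamma(x_\infty)=1$. Then $\pi(a_\infty)=\pi(b_\infty)$, so
$$\gamma(x_j)=\bigl(\pi(a_j)\pi(a_\infty)^{-1}\bigr)\bigl(\pi(b_j)\pi(b_\infty)^{-1}\bigr)^{-1}.$$
By Lemma 3.2(i), both brackets lie in $\kappa_t(Q)$ for large $j$, so $\gamma(x_j)\in N_t$. Thus, no sequence outside $\gamma^{-1}(N_t)$ converges to a point of $\gamma^{-1}(1)$. ∎

**Lemma 3.5.** *The sets $N_t$ form a base of neighbourhoods of $1$ for a locally compact Hausdorff group topology on $G$. Every plot is continuous in this topology.*

*Proof.* Fix $t>0$ and $g\in G$. Apply Lemma 3.4 to the plots
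$$\kappa_s(u_1)\kappa_s(u_2)\kappa_s(u_3)\kappa_s(u_4),\qquad g\,\kappa_s(u_1)\kappa_s(u_2)\,g^{-1},$$
in the variables $s\ge0$ and $u_i\in Q$. Both equal $1$ at $s=0$. By compactness of $Q$, we obtain $N_sN_s\subseteq N_t$ and $gN_sg^{-1}\subseteq N_t$ for small $s$. So the $N_t$ define a group topology.

A plot $\gamma$ is continuous at $x_0$, by Lemma 3.4 applied to $\gamma(x)\gamma(x_0)^{-1}$. In particular, each $N_t$ is compact.

Finally, if $g\in\bigcap_tN_t$, then $g=\kappa_{s_j}(u_j)\kappa_{s_j}(u'_j)$ for some sequence with $s_j\to0$. The set of $(s,u,u')$ satisfying $g^{-1}\kappa_s(u)\kappa_s(u')=1$ is closed, so by compactness it contains a point with $s=0$. Hence $g=1$, and $G$ is Hausdorff. ∎

*Proof of Proposition 3.1.* Each $\delta_t$ is a homeomorphism. The homomorphism $m$ is continuous, since $m(N_t)=t\,m(N_1)$ and $m(N_1)$ is bounded. For $g=\pi(v)^{-1}\pi(w)$, the plot $t\mapsto\pi(tv)^{-1}\pi(tw)$ shows that $\delta_tg$ is continuous in $t$ and tends to $1$ as $t\to0$. In particular, $G$ is connected.

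Siebert's theorem ([13], Corollary 2.4; see also [9], Theorem 1.14) implies the following: a connected locally compact group with a topological automorphism $\tau$ such that $\tau^ng\to1$ for all $g$ is a simply connected nilpotent Lie group. It applies here with $\tau=\delta_{1/2}$.

In exponential coordinates, the $\delta_t$ form a continuous one-parameter group of automorphisms of the Lie algebra $\mathfrak g$. So they are $t^B$ for some derivation $B$. Since $t^B\to0$ as $t\to0$, the eigenvalues of $B$ have positive real part. Thus $G$ is a weighted group.

Lemma 2.2 applied to $\log\circ\,\pi$ gives $d\le\dim G$. For the reverse inequality, consider all the smooth maps of the form
$$\Phi\colon(0,\infty)^n\to G,\qquad\Phi(x)=\pi([x_1,a_1]\oplus\dots\oplus[x_n,a_n]).$$
Let $\mathfrak h\subseteq\mathfrak g$ be the span of the images of their right logarithmic derivatives $(d\Phi)\Phi^{-1}$.

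For any word $w$, the map $\pi(w)\Phi$ is obtained from another such map by fixing some variables. So $\mathfrak h$ is invariant under $\operatorname{Ad}\pi(w)$, hence under $\operatorname{Ad}G$, and is therefore an ideal. Modulo the closed normal subgroup $\exp\mathfrak h$, each curve $x\mapsto\pi[x,a]$ has zero derivative and tends to $1$ as $x\to0$, so it is trivial. These curves generate $G$, so $\mathfrak h=\mathfrak g$.

Choose $\Phi$ and $x$ maximizing the rank of $d\Phi_x$, and let $E\subseteq\mathfrak g$ be the image of $\Phi(x)^{-1}d\Phi_x$. Take any other such map $\Psi$ and point $y$. Up to translations, the derivative of the product $\Phi\Psi$ at $(x,y)$ has image
$$E+\operatorname{im}\bigl((d\Psi_y)\Psi(y)^{-1}\bigr).$$
By maximality, $E\supseteq\mathfrak h=\mathfrak g$. So $\Phi$ is injective on some small affine cube of dimension $\dim G$. This gives a separating family, whence $\dim G\le d$. ∎

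*Proof of Theorem 1.4.* Given a regular algebra $A$ in $\mathbb R^k$, apply Proposition 3.1 to the congruence of Lemma 2.3. The map $a\mapsto\pi[1,a]$ from $A$ to $G_1$ is injective. It is a map of algebras, because
$$[1,\bar p(a_1,\dots,a_n)]\sim[p_1,a_1]\oplus\dots\oplus[p_n,a_n].\qquad∎$$

**Remark 3.6.** The idea of obtaining local compactness by trying to enlarge a set of maximal dimension along an arc comes from Gleason and Palais [4], who start from a topological group. Brown and Houston, among others, related cancellative topological semigroups on manifolds to Lie groups; see Hofmann's survey [6]. Here we are given neither a group, nor a manifold, nor a jointly continuous multiplication, and Lemma 3.2 takes their place. The maximal rank argument at the end is familiar from control theory, as in Krener [7].

## 4. Entropies of real, complex and iterated orders

We now read off the consequences, beginning in dimension one.

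**Theorem 4.1.** *Let $A$ be a regular algebra in $\mathbb R$ with more than one element. Then $A$ is an interval, and there is a continuous strictly monotone $\psi\colon A\to\mathbb R$ such that one of the following identities holds:*
$$\psi(\bar p(a_1,\dots,a_n))=\sum p_i^q\,\psi(a_i)\quad\text{for some fixed }q\in(0,\infty),\tag{2}$$
$$\psi(\bar p(a_1,\dots,a_n))=H(p)+\sum p_i\,\psi(a_i).\tag{3}$$

*Proof.* The group in Theorem 1.4 has dimension $2$, since $G_1$ has more than one point. Being nilpotent, it is $\mathbb R^2$. As $m\circ B=m$, the eigenvalues of $B$ are $1$ and some real $q>0$.

Choose linear coordinates $(m,y)$. If $B$ is diagonalizable, we can arrange that $\delta_t(m,y)=(tm,t^qy)$. Otherwise, we can arrange that $\delta_t(m,y)=(tm,\,ty-mt\log t)$. Taking $\psi$ to be the $y$-coordinate of the embedding gives (2) or (3).

For $a<b$ in $A$, the map $\Delta_2\to A$ sending $p$ to $\bar p(a,b)$ is a path joining $a$ to $b$. So $A$ is an interval. This path is a quotient map onto its image, and its composite with $\psi$ is continuous. Hence $\psi$ is continuous on $[a,b]$. It is also injective, so it is strictly monotone. ∎

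Equation (2) with $q=1$ gives the quasiarithmetic means. Taking $\psi(v)=v^{1-q}$ with $q\ne1$ gives the value measure $\sigma_q$ of [10], Chapter 7. Equation (3) is the chain rule for Shannon entropy, and with $\psi=\log$ it gives $\sigma_1$.

All these operations are symmetric. Leinster noted that symmetry is redundant in Faddeev's theorem ([10], Remarks 2.5.2). For regular algebras in $\mathbb R$ it is always redundant, because two-dimensional nilpotent Lie algebras are abelian.

From now on, we use words over a one-element set and identify distributions with words of mass $1$. A continuous, absence-invariant modular summary $D$ in $\mathbb R^k$ gives an admissible congruence of rank at most $k+1$, by restricting Lemma 2.3 to the label $D(u_1)$. For distributions, $p\sim p'$ means that $D(p)=D(p')$.

For fixed $p$, the entropy $S_s(p)$ is an entire function of $s\in\mathbb C$. Call a monic real polynomial $P$ an **order polynomial** if all its roots have positive real part. Let
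$$S_P(p)\in\mathbb R[s]/(P)\cong\mathbb R^{\deg P}$$
be the remainder of $S_s(p)$ on division by $P(s)$. At each root of $P$ of multiplicity $e$, it records the value and first $e-1$ derivatives of $s\mapsto S_s(p)$.

**Proposition 4.2.** *Let $\sim$ be a cancellative admissible congruence of finite rank $d$, with $W/{\sim}$ commutative. Then there is an order polynomial $P$ of degree $d-1$ such that $p\sim p'\iff S_P(p)=S_P(p')$ for all distributions $p,p'$.*

*Proof.* The group of Proposition 3.1 is abelian, so it is $\mathbb R^d$. Put $v=\pi(u_1)$. The vectors $x^Bv$ generate $\mathbb R^d$, so $v$ is a cyclic vector for $B$. Hence an entire function $F$ satisfies $F(B)v=0$ if and only if it is divisible by the characteristic polynomial of $B$. Since $m\circ B=m$, that polynomial is $(s-1)P(s)$ for some order polynomial $P$. Finally, $\pi(p)-\pi(p')=F(B)v$, where
$$F(s)=\sum p_i^s-\sum (p'_j)^s=(1-s)\bigl(S_s(p)-S_s(p')\bigr).\qquad∎$$

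**Theorem 4.3.** *Let $D$ be a summary. The following are equivalent:*

*(i) $D$ is equivalent to a symmetric regular summary in $\mathbb R^k$;*

*(ii) $D$ is equivalent to $S_P$ for some order polynomial $P$ of degree at most $k$.*

*The polynomial $P$ is unique.*

*Proof.* Proposition 4.2 shows that (i) implies (ii).

Conversely, $S_P$ is symmetric and absence-invariant. It is continuous because $\sum p_i^s$ is continuous in $p$, locally uniformly for $\operatorname{Re}s>0$. It is modular and cancellative by the chain rule
$$S_s\bigl(w\circ(p^1,\dots,p^n)\bigr)=S_s(w)+\sum_{w_i>0} w_i^sS_s(p^i),$$
since each $w_i^s$ is invertible modulo $P$.

For uniqueness, put $\chi=(s-1)P$. The congruence belonging to $S_P$ is the kernel of the map sending a word $(x_1,\dots,x_n)$ to $\sum x_i^s\in\mathbb R[s]/(\chi)$. Its rank is at most $\deg\chi$, by Lemma 2.2.

The elements $x^s$ ($x>0$) span $\mathbb R[s]/(\chi)$, as one sees by differentiating repeatedly in $\log x$. Since $s$ is invertible modulo $\chi$, the derivatives $sx^{s-1}$ span it too. The inverse function theorem then gives a separating family of dimension $\deg\chi$. So the rank is exactly $\deg P+1$.

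If $S_P$ and $S_{P'}$ are equivalent, both are equivalent to $S_{\operatorname{lcm}(P,P')}$. The three polynomials therefore have the same degree, and $P=P'$. ∎

For example, the roots $\sigma\pm i\tau$, with $\sigma>0$ and $\tau\neq0$, give the summary
$$\Bigl(\sum p_i^\sigma\cos(\tau\log p_i),\ \sum p_i^\sigma\sin(\tau\log p_i)\Bigr).$$
A double root at $1$ gives the mean and variance of the surprise $\log(1/p_i)$.

**Corollary 4.4.** *Every nonconstant regular summary in $\mathbb R$ is equivalent to $D_q$ for a unique $q\in(0,\infty)$.*

*Proof.* It is symmetric by Theorem 4.1, so Theorem 4.3 applies. ∎

In higher dimensions, the order in which species are listed can matter. An **iterated sum** is a function of $p$ of the form
$$\sum_{i_1<\dots<i_l}\ \prod_{j=1}^l p_{i_j}^{q_j}(\log p_{i_j})^{e_j},$$
where $\operatorname{Re}q_j>0$, the $e_j$ are nonnegative integers, and the indices run over the support. Write $\ln_qx=\int_1^xt^{-q}\,dt$, and put
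$$T_{q,c}(p)=\sum_{i<j}p_ip_j\Bigl(\ln_q\frac1{p_j}-\ln_q\frac1{p_i}\Bigr)+c\sum_ip_i^{1+q}.$$

**Theorem 4.5.** *(i) Every regular summary is a function of finitely many iterated sums.*

*(ii) Up to equivalence, the nonsymmetric regular summaries in $\mathbb R^2$ are exactly the pairs $(S_q,T_{q,c})$, with $q\in(0,\infty)$ and $c\in\mathbb R$.*

*Proof.* By Proposition 3.1, a regular summary is equivalent to $p\mapsto\delta_{p_1}(g)\cdots\delta_{p_n}(g)$, where $g=\pi(u_1)$.

For (i), represent $G$ faithfully by unipotent upper triangular matrices, as one can any simply connected nilpotent Lie group. Then $\delta_x(g)=I+R(x)$, with $R(x)$ strictly upper triangular. The entries of $R(x)$ are polynomials without constant term in the coordinates of $x^B\log g$. So they are linear combinations of functions $x^q(\log x)^e$ with $\operatorname{Re}q>0$. Expand the product $\prod_i(I+R(p_i))$. Terms with sufficiently many factors $R$ vanish, and (i) follows.

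For (ii), $G$ is nonabelian of dimension at most $3$, so it is the Heisenberg group. Let $\mathfrak z=[\mathfrak g,\mathfrak g]$. On $\mathfrak g/\mathfrak z$, the derivation $B$ has eigenvalues $1$ and $q>0$. On $\mathfrak z$ it therefore acts as $1+q$, which differs from both. So $\mathfrak z$ has a $B$-invariant complement.

Let $X$ be the component of $\log g$ in that complement, and put $Y=X-BX$. Then $BY=qY$, and
$$x^BX=xX+x\ln_q(1/x)\,Y.$$
The elements $\delta_x(g)$ do not all commute, so $Z=[X,Y]\ne0$. Write $\log g=X+\frac c2Z$. The Baker–Campbell–Hausdorff formula gives
$$\log\bigl(\delta_{p_1}(g)\cdots\delta_{p_n}(g)\bigr)=X+S_q(p)\,Y+\tfrac12T_{q,c}(p)\,Z.$$

Conversely, for any $q>0$ and $c$, these formulas define a weighted group, with $m$ the $X$-coordinate, and hence a regular summary. It is not symmetric, since $T_{q,c}(\frac13,\frac23)\ne T_{q,c}(\frac23,\frac13)$. ∎

For instance, Shannon entropy has the nonsymmetric companion $\sum_{i<j}p_ip_j\log(p_i/p_j)$.

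**Remark 4.6.** Iterated sums with positive integer exponents and no logarithms are the monomial quasisymmetric functions. Diehl, Ebrahimi-Fard and Tapia [3] use them as features of time series and describe their behaviour under concatenation. Theorem 4.5(i) goes in the opposite direction, deriving iterated sums from the existence of a concatenation rule.

## 5. Modularity characterizes the Hill numbers

The Berger–Parker index is modular but not cancellative. So is $\min\{D_\infty,C\}$ for $C>1$, since $D_\infty(w\circ(p^1,\dots,p^n))=\min_iD_\infty(p^i)/w_i$. The truncated index has a defect that we now name.

Say that a summary **saturates** if, for some $c>0$, it takes a single value on all distributions $p$, of all lengths, with $\max p_i\le c$. An effective number, meaning a summary with $D(u_n)=n$ for all $n$, never saturates.

**Theorem 5.1.** *Let $D$ be a summary in $\mathbb R$. The following are equivalent:*

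*(i) $D$ is continuous, symmetric, absence-invariant and modular, and does not saturate;*

*(ii) $D=h\circ D_q$ for some $q\in(0,\infty]$ and some continuous strictly monotone $h\colon[1,\infty)\to\mathbb R$.*

That (ii) implies (i) follows from the properties of the Hill numbers ([10], Section 4.4).

***For the rest of the proof***, let $D$ be nonconstant, continuous, symmetric, absence-invariant and modular. Its congruence $\sim$ is admissible, has rank at most $2$, and has a commutative quotient. Its image $I$ is a nontrivial interval. We write $\|w\|$ for the largest letter of a word $w$, and $D(w)=D(w/|w|)$.

First we show that it is enough for $D$ to determine a Hill number.

**Lemma 5.2.** *Let $q\in(0,\infty]$. If $D(p)=D(p')$ always implies $D_q(p)=D_q(p')$, then Theorem 5.1(ii) holds.*

*Proof.* Let $F=S_q$ if $q<\infty$, and $F(p)=-\|p\|$ if $q=\infty$. Then $F$ is concave and equivalent to $D_q$. If $y_i$ is a largest coordinate of a distribution $y$ and $y_i<1$, then $F$ strictly decreases along the segment from $y$ to the $i$th vertex. (For finite $q$, differentiate and use the strict concavity of $x\ln_q(1/x)$.) In particular, $F$ is not constant on any nonempty open subset of $\Delta_n$ when $n\ge2$.

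Suppose that $F(p)=F(p')$. By inserting zeros and permuting, we can assume that $p,p'\in\Delta_n$ both have their first coordinate largest. Every $y$ on the segment between them satisfies $F(y)\ge F(p)$. Move $y$ towards the first vertex until $F$ equals $F(p)$. The stopping point is unique, so by compactness it depends continuously on $y$. This gives a path from $p$ to $p'$ on which $F$ is constant.

If $D(p)\ne D(p')$, then $D$ takes all values in some open interval $U$ along this path. By hypothesis, $F$ is then constant on the nonempty open set $D^{-1}(U)\subseteq\Delta_n$, a contradiction.

So $D=h\circ D_q$ for an injective $h$. Since $D_q\colon\Delta_n\to[1,n]$ is a quotient map for each $n$, the function $h$ is continuous, hence strictly monotone. ∎

Say that a word $a$ **divides** $w$ if $w\sim a\oplus b$ for some word $b$. Let $J$ be a compact interval, possibly a point, in the interior of $I$. Choose distributions $p^0,p^1$ of the same length with $D(p^0)<\min J$ and $D(p^1)>\max J$. Put $p^s=(1-s)p^0+sp^1$ for $s\in[0,1]$.

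**Lemma 5.3.** *Let $n\ge1$.*

*(i) There is $\varepsilon\in(0,1)$ such that for all $a\in\Delta_n$ and $t\in[0,\varepsilon]$,*
$$D\bigl(ta\oplus(1-t)p^0\bigr)<\min J,\qquad D\bigl(ta\oplus(1-t)p^1\bigr)>\max J.$$
*Every such $ta$ divides every distribution whose value lies in $J$.*

*(ii) For each $\mu>0$, some nonempty word is divisible by all words with at most $n$ letters and mass at most $\mu$.*

*Proof.* The inequalities hold at $t=0$, hence for small $t$ by compactness of $\Delta_n$. Divisibility follows from the intermediate value theorem in $s$. For (ii), take $(\mu/\varepsilon)z$, where $z$ is a distribution with $D(z)\in J$. ∎

Say that $D$ **collapses** if there are a word $c$ and a nontrivial interval $U\subseteq I$ such that $c\oplus p\sim c\oplus p'$ for all distributions $p,p'$ with values in $U$. The proof now divides into two cases.

**Proposition 5.4.** *If $D$ does not collapse, then Theorem 5.1(ii) holds with $q<\infty$.*

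*Proof.* Write $a\approx b$ if $c\oplus a\sim c\oplus b$ for some word $c$. This is a cancellative congruence satisfying Definition 2.1(i). It contains $\sim$, so its rank is at most $2$. The main task is to show that it is closed.

Choose a distribution $z$ with $D(z)$ in the interior of $I$, and put $J=\{D(z)\}$. Fix $n$, and take $\varepsilon$ as in Lemma 5.3. We claim that for $a,b\in\Delta_n$,
$$a\approx b\iff \varepsilon a\oplus(1-\varepsilon)p^s\sim\varepsilon b\oplus(1-\varepsilon)p^s\ \text{ for some }s\in[0,1].\tag{4}$$
The implication from right to left is clear. Conversely, suppose that $c_0\oplus a\sim c_0\oplus b$. By Lemma 5.3(ii), some word $c$ is divisible by $tc_0$ for all $t\in[0,1]$. Then $c\oplus ta\sim c\oplus tb$ for all such $t$.

We use a special case of Browder's continuation theorem [1]: if a continuous real function on a rectangle is negative on the bottom edge and positive on the top edge, its zero set has a connected subset meeting both vertical edges. By Lemma 5.3(i), this gives a connected set $K\subseteq[0,\varepsilon]\times[0,1]$, meeting both $t=0$ and $t=\varepsilon$, such that
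$$ta\oplus(1-t)p^s\sim z\quad\text{for all }(t,s)\in K.$$

Put $y(t,s)=tb\oplus(1-t)p^s$. Then $c\oplus y(t,s)\sim c\oplus z$ on $K$. Since $D$ does not collapse, the interval $D(y(K))$ is a single point. Taking $t=0$ shows that this point is $D(z)$. Taking $t=\varepsilon$ then proves (4).

By (4) and compactness, $\approx$ is closed in each $\Delta_n\times\Delta_n$. Normalizing masses gives Definition 2.1(ii), the case of limiting mass zero being trivial.

Next, $\approx$ does not identify all distributions. Suppose that it did. Choose $n$ with $D$ nonconstant on $\Delta_n$, and a word $c$ divisible by all the words $\varepsilon^{-1}(1-\varepsilon)p^s$. By (4), $c\oplus a\sim c\oplus b$ for all $a,b\in\Delta_n$, so $D$ collapses, a contradiction.

Proposition 4.2 now gives $q\in(0,\infty)$ such that $p\approx p'\iff S_q(p)=S_q(p')$. Since $p\sim p'$ implies $p\approx p'$, Lemma 5.2 applies. ∎

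For the other case, say that a word $w$ **absorbs** a number $x>0$ if
$$w\oplus a\sim w\oplus b\quad\text{whenever } |a|=|b|\text{ and }\|a\|,\|b\|\le x.$$
In the presence of $w$, species of abundance at most $x$ then contribute only their total mass. If $w$ absorbs $x$, so does every word divisible by $w$, and $tw$ absorbs $tx$ for $t>0$.

**Lemma 5.5.** *If $D$ collapses, some nonempty word absorbs $1$.*

*Proof.* Take $c$ and $U$ as in the definition, and a distribution $p$ with $D(p)$ in the interior of $U$. For a sufficiently small $t>0$, all the distributions $(1-t)p\oplus t(s,1-s)$ have values in $U$. So $c_0=t^{-1}(c\oplus(1-t)p)$ satisfies
$$c_0\oplus(s,1-s)\sim c_0\oplus(1)\quad\text{for all }s\in[0,1].$$
Choose a nonempty $w$ divisible by $\mu c_0$ for all $\mu\in[0,2]$. Then $w\oplus(y,y')\sim w\oplus(y+y')$ whenever $y+y'\le2$. By such merges and splits, any word $a$ with $\|a\|\le1$ can be brought to the form $(1,\dots,1,y)$ with $0\le y<1$. That form depends only on $|a|$. ∎

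**Proposition 5.6.** *If $D$ collapses, then either Theorem 5.1(ii) holds with $q=\infty$, or $D$ saturates.*

*Proof.* By Lemma 5.2, we can assume that there are distributions $p\sim p'$ with $\|p\|>\|p'\|$. We prove that $D$ saturates.

*Step 1: a word absorbing more than its largest letter.* We use the tensor power trick (compare [10], Chapter 5). If $w$ absorbs $x$, then $p\otimes w=p_1w\oplus\dots\oplus p_nw$ absorbs $\|p\|x$. Reordering letters gives $p\otimes w\sim p'\otimes w$, and $\|p'\otimes w\|=\|p'\|\|w\|$. So replacing $w$ by $p'\otimes w$ multiplies the ratio $x/\|w\|$ by $\|p\|/\|p'\|>1$.

Starting from Lemma 5.5 and iterating, we obtain a distribution $w$ that absorbs $2x$, where now $x=\|w\|$.

*Step 2: a distribution unchanged by adding rare species.* For $T\ge1$, all the words $w\oplus a$ of mass $T$ with $\|a\|\le2x$ lie in one congruence class $C(T)$. Let $T\ge3$ and $\lambda\in[1,2]$. Choose $a$ with $|a|=T-1-\lambda$ and $\|a\|\le2x$. Then
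$$w\oplus\lambda w\oplus a\ \sim\ \lambda\bigl(w\oplus\lambda^{-1}(w\oplus a)\bigr).$$
The left-hand side lies in $C(T)$ and the right-hand side in $\lambda C(T/\lambda)$. So the value of $D$ on $C(T)$ is independent of $T\ge3$.

Let $e$ be a distribution with this value, and put $x_0=2x/3$. Then $Te\in C(T)$ for all $T\ge3$. If $\|a\|\le x_0$, then $3e\oplus3a\in C(3+3|a|)$. Rescaling, for all $\mu>0$,
$$\mu e\oplus a\sim(\mu+|a|)e\quad\text{whenever }\|a\|\le\mu x_0.\tag{5}$$
Letting $T\to\infty$ shows that $e$ is congruent to words whose largest letter is arbitrarily small. So (5) implies that
$$\mu e\oplus\nu e\sim(\mu+\nu)e\quad\text{for all }\mu,\nu>0.\tag{6}$$

*Step 3: nearly uniform distributions contain a fixed share of $e$.* Call a point of $I$ **good** if it has a neighbourhood $U$ in $I$ such that, for some $\varepsilon>0$, the word $\varepsilon e$ divides every distribution with value in $U$. Interior points are good by Lemma 5.3(i).

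The point $D(e)$ is good even if it is an endpoint. Indeed, choose a distribution $y$ and $\varepsilon\in(0,1)$ with $D(\varepsilon e\oplus(1-\varepsilon)y)\ne D(e)$. Move $y$ along a segment to $e$, and apply (6) and the intermediate value theorem.

Some $D(u_N)$ is good. Otherwise, as $I$ has at most two endpoints, there is a distribution $y$ such that $D(y)$ is not good and $y\sim u_N$ for infinitely many $N$. Then (5) gives $\mu e\oplus y\sim(\mu+1)e$ for every $\mu>0$. Letting $\mu\to0$ gives $D(y)=D(e)$, a contradiction.

By continuity, we can therefore fix $N$ and $\eta,\varepsilon>0$ with the following property. Every word $g$ of $N$ letters, all within a factor $1+\eta$ of one another, is divisible by $\varepsilon|g|e$.

*Step 4: saturation.* Choose $c>0$ such that
$$Nc(1+\eta)/\eta\le\tfrac12,\qquad Nc\le\tfrac12\varepsilon x_0.$$
Let $y$ be any distribution with $\|y\|\le c$. Sort its letters into the bands $\bigl(c(1+\eta)^{-j-1},\,c(1+\eta)^{-j}\bigr]$ for $j\ge0$. Within each band, form as many groups of $N$ letters as possible. The letters left over have total mass at most $Nc(1+\eta)/\eta\le\frac12$.

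Each group $g$ is congruent to $\varepsilon|g|e\oplus g'$ for some $g'$, and $\|g'\|\le|g|\le Nc$. By (6), $y\sim\mu e\oplus a$ with $\mu\ge\varepsilon/2$ and $\|a\|\le Nc\le\mu x_0$. By (5), $y\sim e$. So $D$ saturates. ∎

*Proof of Theorem 5.1.* A summary that does not saturate is nonconstant. So Propositions 5.4 and 5.6 show that (i) implies (ii). ∎

The replication principle, $D(u_n\otimes p)=nD(p)$, is now needed only to exclude saturation and fix the scale.

**Corollary 5.7.** *A continuous, symmetric, absence-invariant, modular summary in $\mathbb R$ that satisfies the replication principle and $D(u_1)=1$ is equal to $D_q$ for some $q\in(0,\infty]$.*

*Proof.* We have $D(u_n)=n$, so $D=h\circ D_q$ by Theorem 5.1. Replication gives $h(nx)=nh(x)$, and $h(1)=1$. So $h$ fixes every rational number in $[1,\infty)$, and is the identity by continuity. ∎

**Remark 5.8.** A real-valued summary is forced towards the Hill numbers by either cancellation (Corollary 4.4) or symmetry (Theorem 5.1), but one cannot drop both. For $\beta>0$ and a nonempty word $w=(x_1,\dots,x_n)$, put
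$$L(w)=\max_i\Bigl(x_i-\beta\sum_{j>i}x_j\Bigr).$$
Then $L$ is positive, continuous, homogeneous of degree one and unaffected by zero letters, and
$$L(v\oplus w)=\max\{L(v)-\beta|w|,\ L(w)\}.$$
So $1/L$ is a continuous, absence-invariant, modular effective number that is not symmetric. We have not classified the modular summaries in this remaining case, nor the noncancellative ones in $\mathbb R^k$ for $k\ge2$.

## References

[1] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae* 4 (1960), 183–191.

[2] A. H. Clifford and G. B. Preston. *The Algebraic Theory of Semigroups*, Volume I. American Mathematical Society, 1961.

[3] J. Diehl, K. Ebrahimi-Fard and N. Tapia. Time-warping invariants of multidimensional time series. arXiv:1906.05823.

[4] A. M. Gleason and R. S. Palais. On a class of transformation groups. *American Journal of Mathematics* 79 (1957), 631–648.

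[5] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

[6] K. H. Hofmann. Semigroups and Hilbert's fifth problem. *Mathematica Slovaca* 44 (1994), 365–377.

[7] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control* 12 (1974), 43–52.

[8] D. Lazarev. A structural characterization of entropy functionals. arXiv:2608.13917.

[9] E. Le Donne. A primer on Carnot groups: homogenous groups, CC spaces, and regularity of their isometries. arXiv:1604.08579.

[10] T. Leinster. *Entropy and Diversity: The Axiomatic Approach*. Cambridge University Press, 2021. arXiv:2012.02113.

[11] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[12] A. F. Shorrocks. Inequality decomposition by population subgroups. *Econometrica* 52 (1984), 1369–1386.

[13] E. Siebert. Contractive automorphisms on locally compact groups. *Mathematische Zeitschrift* 191 (1986), 73–90.
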